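# Which Mean Changes in Panel Data Can Be Separated from Unknown Serial Dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a change in the means of $N$ panels of length $T$ are studied when every panel has its own unknown stationary Gaussian errors and its own pattern of change. The patterns range over an arbitrary compact class, up to a small tolerance. We show that the class affects the minimax detection rate only through its order $d$, which is defined by an explicit differential equation. For finite $d$, the detection boundary for $T\sum_i\delta_i^2$, where $\delta_i$ is the size of the change in panel $i$, is $\sqrt N+\min\{NT^{-\beta},N^{1-1/d}\}$. Here $\beta$ describes the decay of the autocovariances, and no condition links $N$ and $T$. Every even order occurs, and patterns with jumps have order at most four. We also find all statistics whose mean is free of the panel levels and of the serial dependence. They form a space of polynomials of dimension $2^{T-1}$ and yield bandwidth-free tests with a normal limit. The lower bound rests on a Harnack inequality. Extensions to short panels and to dependent panels are given.

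## 1 Introduction

Suppose that $N$ panels are observed at $T$ time points, and that
$$
Y_{i,t}=\mu_i+\delta_i\,\bar g_i(t)+e_{i,t},\qquad \bar g(t)=T\int_{(t-1)/T}^{t/T}g(s)\,ds. \tag{1}
$$
The level $\mu_i$, the size $\delta_i$, the pattern $g_i$ and the autocovariances of the stationary errors are unknown, and all may differ between panels. If every $g_i$ is the same step function, (1) is the usual model with a common break. Other choices describe breaks at different dates, repeated breaks, gradual transitions or cycles. We ask for the smallest $\rho$ at which one can test
$$
H_0:\ \sum_{i=1}^N\delta_i^2=0\qquad\text{against}\qquad H_A:\ T\sum_{i=1}^N\delta_i^2\ge\rho .
$$

Write $Y_i=(Y_{i,1},\dots,Y_{i,T})^\top$. Our statistics have the form
$$
V_{N,T}(P)=\frac1{\sqrt N}\sum_{i=1}^N P(Y_i). \tag{2}
$$
Pretorius and Roodt (2025) regress the cross-sectional mean of the squared CUSUM processes on $s(1-s)$. Each residual of their regression is a statistic (2) in which $P$ is a quadratic form with mean zero under white noise of any variance. No long-run variance has to be estimated panel by panel. Under serial dependence the mean of $P$ is $O(1/T)$, so they assume $\sqrt N/T\to0$. Their condition for consistency is $\rho/\sqrt N\to\infty$.

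This construction raises two questions. Which statistics remove the serial dependence exactly? Can any other test do better than they do? Both answers involve the operator
$$
\mathcal D_d=\prod_{j=1}^d\partial_j\prod_{1\le j<k\le d}(\partial_j+\partial_k),
$$
which acts on functions of $(s_1,\dots,s_d)\in(0,1)^d$. The first product removes the levels. The factor $\partial_j+\partial_k$ annihilates every function of $s_j-s_k$. Hence the second product removes every term of a Gaussian moment that contains an autocovariance.

Let $\mathcal F\subset L^2[0,1]$ be a nonempty compact set of patterns, normalized to have integral zero and norm one. We call $\mathcal F$ *hidden at order $d$* if some probability measure $\pi$ on $\mathcal F$ satisfies
$$
\mathcal D_d\int f(s_1)\cdots f(s_d)\,d\pi(f)=0\quad\text{on }(0,1)^d \tag{3}
$$
in the sense of distributions. Otherwise $\mathcal F$ is *visible at order $d$*. The *order* $d(\mathcal F)$ is the least even $d\ge2$ at which $\mathcal F$ is visible, and $d(\mathcal F)=\infty$ if there is none. Our main result, Theorem 2, expresses the detection boundary in terms of $d(\mathcal F)$.

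Panel CUSUM tests go back to Horváth and Hušková (2012), and the regression of Pretorius and Roodt extends the centering of Horváth et al. (2022). Li et al. (2019) and Wang et al. (2026) center quadratic statistics with estimated autocovariances. Li et al. (2026) calibrate a quadratic multiscale scan under dependence. Liu et al. (2021) found the minimax rate for a common break in independent Gaussian data. They also gave bounds under temporal dependence, which match when the dependence is sufficiently weak. To our knowledge, no earlier result gives the boundary for a general class of patterns under unknown serial dependence.

The closest precedent for the exponents above $1/2$ is due to Carpentier and Verzelen (2019). For $n$ independent Gaussian variables, a small fixed fraction of which have nonzero means, they showed that one unknown variance raises the squared separation distance from $n^{1/2}$ to $n^{3/4}$. Removing incidental parameters by moment functions is the idea of functional differencing (Bonhomme, 2012). Liu et al. (2025) use quadratic forms for the reverse task of removing mean shifts from autocovariance estimates. The principle that a lowest polynomial degree determines the sample complexity is known from orbit recovery (Bandeira et al., 2023).

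Our lower bounds borrow three devices. These are the convex duality between priors and test functions (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019), estimates by scaling and compactness (Simon, 1997), and Gevrey series for the heat equation (Laroche et al., 2000).

Section 2 treats the null hypothesis and the alternative. Panels of fixed length are considered in Section 3, and dependent panels in Section 4. The proofs are collected in the Appendix.

## 2 Theoretical results

Fix $\beta\ge0$, $c_0>0$ and $\eta\in[0,1]$. We use the following assumptions.

**(A1)** Each $\{e_{i,t},t\in\mathbb Z\}$ is a centered stationary Gaussian sequence, and its autocovariances satisfy $\sum_{h\in\mathbb Z}(1+|h|)^\beta|\gamma_i(h)|\le c_0$.

**(A2)** The $N$ error sequences are independent.

**(A3)** Each $g_i$ belongs to $\mathcal F^\eta$, the set of functions within $L^2$-distance $\eta$ of $\mathcal F$.

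The $\gamma_i$ are otherwise unrelated and may depend on $N$ and $T$. The tolerance $\eta$ allows the patterns to be slightly misspecified.

Fix $\varepsilon\in(0,1)$. The *detection boundary* $\rho^*_{N,T}$ is the infimum of those $\rho$ for which some test has worst-case error probabilities under $H_0$ and $H_A$ with sum at most $\varepsilon$. Constants $c$, $C$, $T_0$, and those implied by $\asymp$, may depend on $\mathcal F,\eta,\beta,c_0,\varepsilon$ and the degree under discussion. They never depend on $N$. They depend on $T$ only in Theorem 4 and its proof.

We write $g_T=T^{-1/2}(\bar g(1),\dots,\bar g(T))^\top$, whose Euclidean norm satisfies $|g_T|\le\|g\|_2$. Thus $Y_i=\mu_i\mathbf 1+x_i+e_i$ with $x_i=\sqrt T\delta_i(g_i)_T$.

### 2.1 Behavior under the null hypothesis

A function on $\mathbb R^T$ is *level invariant* if it is unchanged when a multiple of $\mathbf 1$ is added to its argument. A *form* of degree $d$ is a polynomial $P(y)=\sum_tA(t)y_{t_1}\cdots y_{t_d}$ with $A$ symmetric. Let $\mathcal H_{d,T}$ be the space of forms for which
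$$
\sum_{t\in\{1,\dots,T\}^d}A(t)\prod_{j=1}^dz_j^{t_j-1}=B(z)\prod_{j=1}^d(1-z_j)\prod_{j<k}(1-z_jz_k) \tag{4}
$$
with $B$ a symmetric polynomial. The same product occurs in Littlewood's identity for Schur functions (Macdonald, 1995, Section I.5).

**Theorem 1.** *Let $\psi$ be level invariant and square integrable under $N(0,I)$. The following are equivalent.*

1. *For every $x\in\mathbb R^T$, the mean of $\psi$ under $N(x,\Gamma)$ is the same for all symmetric Toeplitz matrices $\Gamma$ in a neighborhood of $I$.*
2. *Almost everywhere, $\psi$ equals a polynomial $P\in\bigoplus_{d=0}^{T-1}\mathcal H_{d,T}$.*

*In this case $\mathrm EP(x+e)=P(x)$ for every $x$ and every centered stationary Gaussian vector $e$. Moreover, $\dim\mathcal H_{d,T}=\binom{T-1}{d}$.*

For example, $\mathcal H_{4,5}$ is one-dimensional. In terms of the four successive differences $w_0,\dots,w_3$ of $y$, the choice $B=1$ gives
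$$
\begin{aligned}
H(w)={}&w_0^4+3w_1^4+3w_2^4+w_3^4-6w_0^2w_1^2-12w_1^2w_2^2-6w_2^2w_3^2\\
&+12w_0w_1^2w_2+12w_1w_2^2w_3-4w_0w_2^3-4w_1^3w_3 .
\end{aligned} \tag{5}
$$

For long panels, take a symmetric $\varphi\in C_c^\infty((0,1)^d)$ and let $L_j$ be the lag operator in $t_j$. Put
$$
\begin{aligned}
A_T(t)&=T^{d(d+1)/2}\prod_j(1-L_j)\prod_{j<k}(1-L_jL_k)\,\varphi(t/T),\\
P_T(y)&=T^{-d/2}\sum_tA_T(t)\,y_{t_1}\cdots y_{t_d}.
\end{aligned} \tag{6}
$$
For large $T$ the array $A_T$ is supported in $\{1,\dots,T\}^d$, so $P_T\in\mathcal H_{d,T}$. Then $V_{N,T}(P_T)$ has mean exactly zero under $H_0$, for every $N$.

### 2.2 Behavior under the alternative

**Lemma 1.** *If $\mathcal F$ is visible at the even order $d$, there are $\varphi$, $\eta_0>0$ and $T_0$ such that $P_T(g_T)\ge1$ for all $g\in\mathcal F^{\eta_0}$ and $T\ge T_0$.*

The next theorem shows that this statistic and one further quadratic statistic together attain the optimal rate.

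**Theorem 2.** *There is $\eta_0>0$, depending only on $\mathcal F$, with the following property. Suppose (A1)–(A3) hold with $0<\eta\le\eta_0$. If $d=d(\mathcal F)$ is finite, then for all $N\ge1$ and $T\ge T_0$,*
$$
\rho^*_{N,T}\asymp\sqrt N+\min\left\{\frac N{T^\beta},\;N^{1-1/d}\right\}. \tag{7}
$$
*If $d(\mathcal F)=\infty$, the lower bound in (7) holds for every even $d$, and $\rho^*_{N,T}\le C(\sqrt N+NT^{-\beta})$.*

For infinite order, the two bounds match whenever $\beta>0$ and $N$ grows at most polynomially in $T$. For $\beta=0$ and finite order, the possible boundaries are $N^{1/2},N^{3/4},N^{5/6},\dots$ The order can often be computed directly.

**Corollary 1.**

1. *If all patterns are constant on a common interval, then $d(\mathcal F)=2$.*
2. *If the patterns have uniformly bounded variation and each has a jump in $(0,1)$, then $\mathcal F$ is visible at order four. If $\mathcal F$ also contains all normalized translates of a periodic function, then $d(\mathcal F)=4$.*
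3. *Let $d$ be even and $\omega\ne0$. The normalized cycles $\cos(\omega s+2\pi j/d)$, $j=1,\dots,d$, form a class of order $d$.*
4. *If $\mathcal F$ contains a linear trend, then $d(\mathcal F)=\infty$.*

Part 1 covers the common break. In part 2 the number of breaks is unrestricted, and they may be superimposed on trends. As an example, let each panel alternate between two levels in regimes of length $2T/3$, with its own phase. Each panel then has one or two breaks, and the order is four.

Theorem 2 also determines when a growth condition is needed.

**Corollary 2.** *In the setting of Theorem 2, let $\min(N,T)\to\infty$. Then $\rho^*_{N,T}=O(\sqrt N)$ if and only if $d(\mathcal F)=2$ or $\sqrt N/T^\beta=O(1)$. This remains true if Gaussianity in (A1) is weakened to strict stationarity with a uniform bound on the absolute sum of the fourth cumulants.*

The centering error $O(1/T)$ of the regression method corresponds to $\beta=1$. In that case the restriction on $\sqrt N/T$ can be removed for classes of order two. For every other class, no test reaches the rate $\sqrt N$ once $\sqrt N/T\to\infty$.

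### 2.3 Estimation of the scale

Only the variance of $V_{N,T}(P_T)$ remains unknown. Let $N\hat\kappa^2$ be the sum of the values $P_T^2(Y_i)$ after the $\lceil\log N\rceil$ largest have been deleted. The deletion keeps a few very large changes from masking themselves.

**Theorem 3.** *Let $P_T$ be as in Lemma 1. Suppose (A1)–(A3) hold with $\eta\le\eta_0$, and that the spectral densities are uniformly bounded away from zero. Let $N\to\infty$, with $T\ge T_0$ varying arbitrarily. Under $H_0$, $V_{N,T}(P_T)/\hat\kappa$ converges in distribution to $N(0,1)$. If $T\sum_i\delta_i^2/N^{1-1/d}\to\infty$, it tends to $+\infty$ in probability.*

## 3 Short panels

Now fix $T\ge2$, and let the members of $\mathcal F$ be constant on each interval $((t-1)/T,t/T]$. Let $d_T(\mathcal F)$ be the least even $d\ge2$ for which some $P\in\mathcal H_{d,T}$ has $P(f_T)>0$ for all $f\in\mathcal F$, and put $d_T(\mathcal F)=\infty$ if there is none. By Theorem 1, a finite value is at most $T-1$.

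**Theorem 4.** *Suppose (A1)–(A3) hold and $T$ is fixed.*

1. *For every sufficiently small $\eta>0$, $\rho^*_{N,T}\asymp N^{1-1/d_T(\mathcal F)}$, where $1/\infty=0$.*
2. *If $d_T(\mathcal F)=\infty$ and $\eta>0$, there are two distributions of the parameters of a panel under which $Y_i-\bar Y_i\mathbf 1$ has exactly the same law. One obeys $H_0$. The other gives positive probability to a change of fixed nonzero size.*
3. *If $\mathcal F$ consists of the $T-1$ normalized single steps, both statements also hold for $\eta=0$. In this case $d_T(\mathcal F)=\infty$ for $T\le4$, and $d_T(\mathcal F)=4$ for $T\ge5$.*

Thus either the boundary is $O(N^{1-1/(T-1)})$, or some changes cannot be detected from any number of panels.

## 4 Dependent panels

We replace (A2) by the following condition, in which $\Gamma_{ij}=\mathrm Ee_ie_j^\top$.

**(A4)** The errors are jointly Gaussian, and $\Omega=\sum_{i,j=1}^N\|\Gamma_{ij}\|_{\rm op}^d\le c_1N$.

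**Theorem 5.** *Let $P_T$ be as in Lemma 1. Suppose (A1), (A3) and (A4) hold with $\eta\le\eta_0$. There are constants $C$ and $C'$, which also depend on $c_1$, such that for $T\ge T_0$ the test rejecting when $V_{N,T}(P_T)>C$ has total error at most $\varepsilon$ whenever $\rho\ge C'N^{1-1/d}$.*

Suppose the errors contain stationary Gaussian factors with bounded spectral density and bounded loadings $\lambda_i$. Then (A4) holds if $\sum_i|\lambda_i|^d=O(\sqrt N)$. For $d=2$ this is the border of the weak-dependence regime of Pretorius and Roodt (2025). For $d=4$ it admits $\lambda_i=N^{-1/8}$, which is their simulation design for strong dependence.

## 5 Conclusion

The regression of squared CUSUM statistics is the quadratic case of a general way of removing nuisance parameters. We described all statistics that remove stationary Gaussian dependence exactly. We showed that the lowest degree at which one of them is positive on the patterns determines the detection boundary.

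Degrees above two rely on Gaussianity, and the general lower bound uses a positive tolerance $\eta$. For long panels, compactness excludes single breaks whose dates approach the ends of the sample. For infinite order, Theorem 2 can leave a gap of a factor $N^{o(1)}$. Sharp constants and finite-sample performance are not studied here.

## Appendix

For a symmetric Toeplitz matrix $S=(s_{|t-t'|})$, put $|S|=T\max_h|s_h|$. This norm dominates the Frobenius norm. Write $\Delta_S=\sum_{t,t'}S_{tt'}\partial_t\partial_{t'}$ and $\nu=N(0,I)$. For $\psi\in L^2(\nu)$, let $\sigma(\psi)$ be its standard deviation under $\nu$, and put
$$
u(x,S)=\mathrm E\psi(x+e),\qquad e\sim N(0,I+S).
$$
The derivative with respect to $S$ in the direction $S'$ is denoted by $\partial_{S'}$.

**Lemma 2.** *The function $u$ extends holomorphically to complex $x$ and complex $S$ with $|S|<1/2$. It satisfies*
$$
\partial_{S'}u=\tfrac12\Delta_{S'}u,\qquad |u(x,S)-u(0,0)|\le C\sigma(\psi)\quad(|x|\le2), \tag{8}
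$$
*with an absolute constant $C$. The $\nu$-density of $N(x,I+S)$ is continuous in $(x,S)$ as an element of $L^2(\nu)$.*

*Proof.* The density has orthonormal Hermite coefficients $\partial^\alpha G(0)/\sqrt{\alpha!}$, where $G(\xi)=\exp(x^\top\xi+\xi^\top S\xi/2)$. For complex parameters, the sum of their squared moduli is $\mathrm E|G(Z)|^2$, with $Z$ standard complex Gaussian. Let $\lambda_j$ be the singular values of $S$, so that $\sum_j\lambda_j^2<1/4$. Hölder's inequality with exponents $3$ and $3/2$ gives
$$
\mathrm E|G(Z)|^2\le e^{3|x|^2}\prod_j\bigl(1-\tfrac94\lambda_j^2\bigr)^{-1/3}\le Ce^{3|x|^2}.
$$
The coefficients therefore form a locally bounded, and hence holomorphic, $\ell^2$-valued map. The differential equation holds for $G$, and so for $u$. The bound follows from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 1.** Denote the left side of (4) by $\widehat A(z)$. A form $P$ is level invariant exactly when $\widehat A$ vanishes at $z_1=1$.

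The matrices $(\cos\omega(t-t'))$ span the symmetric Toeplitz matrices. Hence $\Delta_SP=0$ for all such $S$ exactly when $\widehat A(e^{\mathrm i\omega},e^{-\mathrm i\omega},z_3,\dots)=0$ for all $\omega$, that is, when $1-z_1z_2$ divides $\widehat A$. By symmetry and unique factorization, the two properties together are equivalent to (4).

The product in (4) has degree $d$ in each variable. So $B$ is an arbitrary symmetric polynomial of degree at most $T-1-d$ in each variable. This gives the dimension, and shows that $\mathcal H_{d,T}=\{0\}$ for $d\ge T$.

If $P\in\mathcal H_{d,T}$ and $e$ has Toeplitz covariance $\Gamma$, then $\mathrm EP(x+e)=\exp(\Delta_\Gamma/2)P(x)=P(x)$. Conversely, statement 1 and (8) give $\Delta_Su(\cdot,0)=0$ for all $S$. The homogeneous parts of the entire function $u(\cdot,0)$ therefore lie in the spaces $\mathcal H_{d,T}$, so it is a polynomial $P$ as in statement 2. Both $P$ and $\psi$ have mean $P(x)$ under $N(x,I)$. They have the same Hermite coefficients and so agree almost everywhere. ∎

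**Proof of Lemma 1.** The functions $f\mapsto\int(\mathcal D_d\varphi)f^{\otimes d}$, for $\varphi\in C_c^\infty((0,1)^d)$, form a linear subspace of $C(\mathcal F)$. If it missed the open cone of strictly positive functions, the Hahn–Banach and Riesz theorems would give a probability measure annihilating it. That is (3).

So some $\varphi$ has $\int(\mathcal D_d\varphi)f^{\otimes d}\ge2$ on $\mathcal F$, and we may symmetrize it. Now $P_T(g_T)=\int A_T(\lceil Ts\rceil)g^{\otimes d}(s)\,ds$, and $A_T(\lceil Ts\rceil)\to\mathcal D_d\varphi(s)$ uniformly. The claim follows. ∎

**Proof of Theorem 5.** Let $A$ be the coefficient tensor of $P_T$. By (6), its Frobenius norm is bounded. Expand
$$
P_T(Y_i)=\sum_{k=0}^d\binom dk\langle A,\,x_i^{\otimes(d-k)}\otimes e_i^{\otimes k}\rangle .
$$
Contracting two indices of $A$ with a Toeplitz matrix gives zero. In the Gaussian moment formula for a product of two such terms, only the pairings between the two factors therefore survive.

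Put $\Sigma=\sum_i(T\delta_i^2)^{d/2}$. By Lemma 1, $\sum_iP_T(Y_i)$ has mean at least $\Sigma$, and its mean is zero under $H_0$. By Hölder's inequality,
$$
\mathrm{Var}\sum_iP_T(Y_i)\le C\sum_{k=1}^d\sum_{i,j}(|x_i||x_j|)^{d-k}\|\Gamma_{ij}\|_{\rm op}^k\le C\sum_{k=1}^d\Sigma^{2(1-k/d)}\Omega^{k/d}. \tag{9}
$$
Under $H_0$ only the term $k=d$ remains, and the variance is $O(N)$. Under $H_A$ we have $\Sigma\ge N^{1-d/2}\rho^{d/2}\ge(C')^{d/2}\sqrt N$. Chebyshev's inequality completes the proof. ∎

The lower bounds need three lemmas. By rescaling, assume $c_0=2$. Put
$$
\Theta=\{S:|S|\le T^{-\beta}/4\},\qquad\mathcal K=\{cg_T:g\in\mathcal F^\eta,\ |c|\le1/2\}.
$$
For $S\in\Theta$, set $s_h=0$ when $h\ge T$. Then $\sum_h(1+|h|)^\beta|s_{|h|}|\le1/2$, so $I+S$ is the covariance matrix of a sequence satisfying (A1). The set $\mathcal K$ is compact, symmetric and star-shaped, and it lies in the unit ball. Fix $g^*\in\mathcal F^\eta$ and put $x^*=g^*_T/2$.

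Call $\psi\in L^2(\nu)$ *$r$-admissible* if it is even and level invariant, and $u\ge0$ on $r\mathcal K\times\Theta$. Put $a(\psi)=\max_{S\in\Theta}u(0,S)$. The key estimate is the Harnack inequality
$$
\min_{S\in\Theta}u(rx^*,S)\le C_0\,a(\psi)+\zeta\,\sigma(\psi)\quad\text{for all $r$-admissible }\psi. \tag{10}
$$

**Lemma 3.** *Suppose (10) holds with $C_0\ge1$. There are two priors for one panel under which the laws of $Y_i-\bar Y_i\mathbf 1$ have $\chi^2$-divergence at most $\zeta^2/2$. The first obeys $H_0$. The second gives probability at least $1/(2C_0)$ to $T\delta_i^2=r^2/4$. If $N\zeta^2\le c(\varepsilon)$ and $N\ge N_0(C_0,\varepsilon)$, then $\rho^*_{N,T}\ge Nr^2/(16C_0)$.*

*Proof.* Take $\pm x+e$, with a fair sign and $e\sim N(0,I+S)$, and subtract its time average. Let $p_{x,S}$ be the density of the result with respect to its law at $(x,S)=(0,0)$. We regard $p_{x,S}$ as an even, level invariant element of $L^2(\nu)$. For even, level invariant $\psi$ we have $\langle\psi,p_{x,S}\rangle=u(x,S)$.

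Let $\mathcal E$ be the set of differences $\int p_{x,S}\,d\pi_1-\int p_{x,S}\,d\pi_0$. Here $\pi_0$ is a probability measure on $\{0\}\times\Theta$, and $\pi_1$ is one on $r\mathcal K\times\Theta$ with mass at least $1/C_0$ on $\{rx^*\}\times\Theta$. By Lemma 2, $\mathcal E$ is compact and convex. Its element $\psi$ of least norm satisfies $\|\psi\|_2^2\le\langle\psi,p\rangle$ for all $p\in\mathcal E$.

Subtract from $\psi$ the minimum of $u$ over $r\mathcal K\times\Theta$. The result is $r$-admissible, with mean function $\tilde u$, and the products $\langle\psi,p\rangle$ are unchanged. Place the unconstrained mass of $\pi_1$ at a zero of $\tilde u$. Then (10) gives
$$
\|\psi\|_2^2\le C_0^{-1}\min_S\tilde u(rx^*,S)-\max_S\tilde u(0,S)\le\zeta\|\psi\|_2 .
$$
Thus $\|\psi\|_2\le\zeta$. Mix each of the two priors defining $\psi$ equally with the point mass at $(0,0)$. The null density is then at least $1/2$, and the two densities differ by $\psi/2$. This proves the first claim.

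Use these priors independently in the $N$ panels. The $\chi^2$-divergence of the centered data is at most $e^{N\zeta^2/2}-1$. Under the second prior, at least $N/(4C_0)$ panels have $T\delta_i^2=r^2/4$, except with probability $O(C_0/N)$.

Finally, give the $\mu_i$ independent $N(0,v)$ priors. As $v\to\infty$, the joint law of the time averages and the centered data approaches, in total variation, the product of $N(0,vI)$ and the law of the centered data. The time averages therefore do not help, and every test has total error above $\varepsilon$. ∎

Let $\mathcal P_d$ be the space of even, level invariant polynomials $J=J_0+J_2+\dots+J_{d-2}$, where $J_k$ is a form of degree $k$.

**Lemma 4.** *Suppose that $\mathcal P_d$ carries a seminorm with $\|J\|=\sum_k\|J_k\|$, and that for all $J\in\mathcal P_d$,*
$$
|J(x^*)|\le C_*\|J\|,\qquad\|J\|\le C_*\sup_{z\in\mathbb C^T,\,|z|\le1}|J(z)|, \tag{11}
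$$
$$
\|J\|\le C_*\Bigl\{|J(0)|+\sup_{\mathcal K}\max(-J,0)+\sup_{|S|\le1}\|\Delta_SJ\|\Bigr\}. \tag{12}
$$
*Then (10) holds with $\zeta=Cr^d$ whenever $r^2\le cT^{-\beta}$. The constants $c$, $C$ and $C_0$ depend only on $d$ and $C_*$.*

*Proof.* Let $\psi$ be $r$-admissible, and write $a=a(\psi)$ and $\sigma=\sigma(\psi)$. For $s\le r\le1$, let $J^s_S\in\mathcal P_d$ be the Taylor polynomial of $x\mapsto u(sx,S)$. By (8), Cauchy's estimates and (11), for $S\in\Theta$, $|x|\le1$ and $|S'|\le1$,
$$
|u(sx,S)-J^s_S(x)|\le C\sigma s^d,\qquad\|\partial_{S'}^{d/2+1}J^s_S\|\le C\sigma .
$$
By (8), $\Delta_{S'}J^s_S$ equals $2s^2\partial_{S'}J^s_S$ with its part of degree $d-2$ removed. Hence (12) gives
$$
\|J^s_S\|\le C\Bigl\{a+\sigma s^d+s^2\sup_{|S'|\le1}\|\partial_{S'}J^s_S\|\Bigr\}. \tag{13}
$$

For a smooth curve $F$ in $\mathcal P_d$, interpolating its Taylor polynomial of degree $d/2$ at equally spaced points shows that
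$$
\|F'(0)\|\le C\Bigl\{h^{-1}\sup_{|t|\le h}\|F(t)\|+h^{d/2}\sup_{|t|\le h}\|F^{(d/2+1)}(t)\|\Bigr\}.
$$
For $R\ge1$, put
$$
r_j=2^{-j}r,\qquad h_j=Rr_j^2,\qquad\tau_j=\sum_{l<j}h_l, \tag{14}
$$
and assume $2Rr^2\le T^{-\beta}/4$. Let $M_j=\sup_{|S|\le\tau_j}\|J^{r_j}_S\|$. Apply (13) with $s=r_j$, and the interpolation bound with $h=h_j$. Since $\|J^{r_j}_S\|\le2^d\|J^{r_{j+1}}_S\|$, we obtain
$$
M_j\le C\bigl(a+R^{d/2}\sigma r^d\bigr)+C2^dR^{-1}M_{j+1},
$$
where $C$ does not depend on $R$. Choose $R$ so that the last coefficient is at most $1/2$. The sequence $M_j$ is bounded by Lemma 2, so iteration gives $M_0\le C(a+\sigma r^d)$. By (11), $u(rx^*,0)\le C(a+\sigma r^d)$. ∎

**Lemma 5.** *Suppose that $\eta>0$ and that $\mathcal F$ is hidden at every even order below $d$. Let $g^*\in\mathcal F^{\eta/2}$ be a trigonometric polynomial. Then the hypotheses of Lemma 4 hold for $T\ge T_0$, with $C_*$ independent of $T$.*

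*Proof.* Write $J_k(g_T)=\int a_k\,g^{\otimes k}$, where $a_k$ is a symmetric step function on $[0,1]^k$. Put $E_\omega(s)=e^{\mathrm i\omega s}$ and
$$
\hat a_k(\omega_1,\dots,\omega_k)=\int a_k\,E_{\omega_1}\otimes\dots\otimes E_{\omega_k},\qquad\|J_k\|=\sup_{\mathbb R^k}|\hat a_k|,\qquad\|J_0\|=|J_0|.
$$
The first bound in (11) follows from the finite Fourier expansion of $g^*$. The second follows from Cauchy's estimate and polarization.

Level invariance gives $\hat a_k=0$ on $\omega_1=0$. The matrix $S_\omega=\operatorname{Re}\{(E_\omega)_T(E_{-\omega})_T^\top\}$ is Toeplitz with $|S_\omega|\le1$, and
$$
|\hat a_k(\omega,-\omega,\omega_3,\dots,\omega_k)|\le\|\Delta_{S_\omega}J\|. \tag{15}
$$
Suppose that (12) does not hold uniformly for large $T$. Then there are $T_n\to\infty$ and polynomials $J^n$ with $\|J^n\|=1$ for which the expression in braces in (12) tends to zero. We pass to subsequences freely.

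*Step 1: a limit.* The transforms $\hat a_k^n$ are bounded by one. By weak-* compactness, $a_k^n$ converges to a symmetric distribution $a_k$ supported in $[0,1]^k$. Since the supports lie in a fixed compact set, the convergence holds against every smooth function. In particular, the transforms converge pointwise.

By level invariance and (15), the entire function $\hat a_k$ vanishes on the distinct hyperplanes $\omega_j=0$ and $\omega_j+\omega_l=0$. Its quotient by the symbol of $\mathcal D_k$ is therefore entire.

We use the following division theorem (Hörmander, 1990, Theorem 7.3.2). If the Fourier transform of a compactly supported distribution $a$, divided by the symbol of a constant-coefficient operator $\mathcal D$, is entire, then $a=\mathcal D\phi$ for a distribution $\phi$ supported in the convex hull of the support of $a$. Thus $a_k=\mathcal D_k\phi_k$, with $\phi_k$ supported in $[0,1]^k$.

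Put $Q_k(g)=\langle a_k,g^{\otimes k}\rangle$. In the limit, $\sum_{k\ge2}c^kQ_k(g)\ge0$ for all smooth $g\in\mathcal F^\eta$ and $|c|\le1/2$.

*Step 2: the limit is zero.* Otherwise, let $k\ge2$ be the least index with $a_k\ne0$. Letting $c\to0$ shows that $Q_k\ge0$ on the smooth members of $\mathcal F^\eta$.

Let $\pi$ satisfy (3) at order $k$. For a smooth probability density $w$ supported in $[-1,1]$, put
$$
f_h(s)=\int f\bigl(2h+(1-4h)s+hv\bigr)w(v)\,dv .
$$
These functions are smooth near $[0,1]$. By compactness of $\mathcal F$, they all lie in $\mathcal F^{\eta/2}$ when $h$ is small. The operator $\mathcal D_k$ is homogeneous and has constant coefficients, so $\mathcal D_k\int f_h^{\otimes k}d\pi=0$ near the closed cube. Hence $\int Q_k(f_h)\,d\pi=0$, and $Q_k(g)=0$ for some smooth $g\in\mathcal F^{\eta/2}$.

For real $\omega_1,\dots,\omega_k$, consider
$$
p(z)=Q_k\Bigl(g+\sum_{j=1}^k\operatorname{Re}(z_jE_{\omega_j})\Bigr),\qquad z\in\mathbb C^k=\mathbb R^{2k}.
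$$
This polynomial is harmonic, because $\partial_1+\partial_2$ annihilates $E_\omega\otimes E_{-\omega}$. It is nonnegative near the origin and zero at the origin. By the minimum principle it vanishes identically. As a polynomial in $z$ and $\bar z$, its coefficient of $z_1\cdots z_k$ is $k!\,2^{-k}\hat a_k(\omega_1,\dots,\omega_k)$. So $a_k=0$, a contradiction.

*Step 3: the norm cannot escape to high frequencies.* By Step 2, $J^n(x^*)\to0$. We may assume that every $\|J^n_k\|$ converges. Let $k$ be the largest index with a positive limit. Then $k\ge2$, since $J^n(0)\to0$. Choose $\omega^n\in\mathbb R^k$ with $|\hat a_k^n(\omega^n)|\ge\|J_k^n\|/2$, and put
$$
p_n(z)=J^n\Bigl(\tfrac12\Bigl[g^*+\sum_{j=1}^k\operatorname{Re}(z_jE_{\omega_j^n})\Bigr]_{T_n}\Bigr).
$$
The coefficients of $p_n$ are bounded, because $\|J^n\|=1$ and $g^*$ is a trigonometric polynomial. In the same way, the coefficients of its Laplacian are bounded by $C\max_j\|\Delta_{S_{\omega_j^n}}J^n\|$, which tends to zero.

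A limit of $p_n$ is therefore harmonic, nonnegative near the origin and zero at the origin. So it vanishes identically. But the coefficient of $z_1\cdots z_k$ in $p_n$ is $k!\,4^{-k}\hat a_k^n(\omega^n)+o(1)$, which stays away from zero. This contradiction proves (12). ∎

**Proof of Theorem 2.** *Lower bounds.* Take white noise, one pattern $f\in\mathcal F$, and $\delta_i=\pm r/\sqrt T$ with independent fair signs. The $\chi^2$-divergence from white noise is at most $\cosh(r^2)^N-1\le e^{Nr^4/2}-1$. The choice $r^2=cN^{-1/2}$ gives $\rho^*_{N,T}\ge c\sqrt N$.

For any even $d\le d(\mathcal F)$, apply Lemmas 3–5 with $r^2=c\min\{T^{-\beta},N^{-1/d}\}$. This gives $\rho^*_{N,T}\ge c\min\{NT^{-\beta},N^{1-1/d}\}$ for $N\ge N_0$. For $N<N_0$ the first bound suffices.

*Upper bounds.* Assumptions (A1) and (A2) imply (A4), so Theorem 5 gives $\rho^*_{N,T}\le CN^{1-1/d(\mathcal F)}$ for finite order. It remains to prove $\rho^*_{N,T}\le C(\sqrt N+NT^{-\beta})$.

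Choose $\phi_j\in C_c^\infty(0,1)$ whose derivatives form an orthonormal basis of the functions with integral zero. Put $b_0=\sum_{j\le p}\phi_j\otimes\phi_j$. By compactness, $\int(\partial_1\partial_2b_0)f^{\otimes2}\ge3/4$ on $\mathcal F$ for large $p$. The function $F(v)=\int b_0(s,s+v)\,ds$ is smooth and even, so $F(v)-F(0)=O(v^2)$.

Let $w\in C_c^\infty(0,1)$ have integral one, and let $\chi$ be an even smooth cutoff equal to one near zero. Define
$$
b(s,t)=b_0(s,t)-w\Bigl(\frac{s+t}2\Bigr)\chi\Bigl(\frac{t-s}h\Bigr)\{F(t-s)-F(0)\},\qquad a=\partial_1\partial_2b .
$$
The second derivatives of the subtracted term are bounded uniformly in $h$, and its support has area $O(h)$. Fix $h$ so small that $b\in C_c^\infty((0,1)^2)$ and $\int a\,f^{\otimes2}\ge1/2$ on $\mathcal F$. The integral $\int b(s,s+v)\,ds$ is constant near $v=0$. Hence $\int a(s,s+v)\,ds=0$ for $|v|\le c$. The row integrals of $a$ also vanish.

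Put $Q_T(y)=T^{-1}\sum_{t,t'}a(t/T,t'/T)(y_t-\bar y)(y_{t'}-\bar y)$. Riemann sums of smooth compactly supported functions have errors smaller than any power of $1/T$. Therefore
$$
|\mathrm EQ_T(e_i)|\le C\sum_{|l|\ge cT}|\gamma_i(l)|+CT^{-\beta}\le CT^{-\beta}.
$$
Also $Q_T(g_T)\ge1/4$ on $\mathcal F^{\eta_0}$ for small $\eta_0$ and large $T$, and the matrix of $Q_T$ has bounded Frobenius norm.

Write $\rho'=T\sum_i\delta_i^2$. The statistic $\sum_iQ_T(Y_i)$ has variance at most $C(N+\rho')$. Its mean is at most $CNT^{-\beta}$ under $H_0$, and at least $\rho'/4-CNT^{-\beta}$ in general. Chebyshev's inequality completes the proof. ∎

**Proof of Corollary 1.** *Part 1.* If (3) holds with $d=2$, then $\int\langle f,\phi'\rangle^2d\pi$ is unchanged when the test function $\phi$ is translated within $(0,1)$. A function with short support can be moved into the common interval, where the integral is zero. So $\pi$-almost every $f$ is constant, which contradicts the normalization.

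*Part 2.* Suppose (3) holds with $d=4$. Then $\mathcal L=\prod_{j<k}(\partial_j+\partial_k)$ annihilates the finite signed measure $\int(df)^{\otimes4}d\pi$. Put $\ell=s_1+s_2+s_3-3s_4$, so that $\mathcal L\ell^6=-2^6\,6!$. For $\phi\in C_c^\infty(0,1)$ and a smooth cutoff $\chi$ on $\mathbb R^3$ equal to one near zero, use the test function
$$
\varphi_h=\phi(s_4)\,\chi\Bigl(\frac{s_1-s_4}h,\frac{s_2-s_4}h,\frac{s_3-s_4}h\Bigr)\ell^6 .
$$
Since $\mathcal L$ has order six and $\ell=O(h)$ on the support, $\mathcal L\varphi_h$ is uniformly bounded. It tends to zero off the main diagonal, and equals $-2^6\,6!\,\phi$ on it. Dominated convergence gives
$$
\int\sum_{s\in(0,1)}\phi(s)\{f(s+)-f(s-)\}^4\,d\pi(f)=0
$$
for every $\phi$. This is impossible, because every $f$ has a jump.

Now let $f_\theta$ be the centered translates of a periodic function. Give $f_\theta/\|f_\theta\|_2$ a weight proportional to $\|f_\theta\|_2^2\,d\theta$ over one period. The mixed derivative of the second moment is then a distribution in $s_1-s_2$, so $\mathcal F$ is hidden at order two.

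*Part 3.* Let $f_j$ be the $j$th cycle, and expand $f_j^{\otimes k}$ in exponentials. The operator $\mathcal D_k$ annihilates every term that contains both frequencies $\pm\omega$. Hence
$$
\mathcal D_kf_j^{\otimes k}=\operatorname{Re}\bigl\{c_k\,e^{2\pi\mathrm ijk/d}e^{\mathrm i\omega(s_1+\dots+s_k)}\bigr\},\qquad c_k\ne0 .
$$
Centering has no effect on this expression, and normalization multiplies it by a positive number. For $k<d$ the displayed functions sum to zero over $j$, so (3) holds with suitable weights. For $k=d$ they are all equal and nonzero, so (3) fails.

*Part 4.* Take $\pi$ to be the point mass at the linear trend. ∎

**Proof of Corollary 2.** The equivalence follows from Theorem 2. Enlarging the error class preserves the lower bound. The upper bound uses only quadratic forms, whose means depend only on the covariances. With summable fourth cumulants, $\mathrm{Var}(e_i^\top Ae_i)\le C\|A\|_F^2$, so the variance bounds also persist. ∎

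**Proof of Theorem 3.** Under $H_0$, the variables $P_T(Y_i)$ are independent and centered. Their variances are $d!\,\langle A,\Gamma_{ii}^{\otimes d}A\rangle$. These are bounded above and away from zero, since Lemma 1 gives $\|A\|_F\ge1$. Their fourth moments are bounded by Gaussian hypercontractivity. The deleted squares sum to at most $\{\lceil\log N\rceil\sum_iP_T^4(Y_i)\}^{1/2}=o_{\rm P}(N)$. Lyapunov's theorem and the law of large numbers give the normal limit.

Under the alternative, $\Sigma/\sqrt N\to\infty$, and (9) gives $\sum_iP_T(Y_i)\ge\Sigma(1-o_{\rm P}(1))$. Deleting the panels with the largest $|\delta_i|$, in place of the largest squares, can only increase $\hat\kappa$. Each remaining panel has $|x_i|^d\le C\Sigma/\log N$. Since $\mathrm EP_T^2(Y_i)\le C(1+|x_i|^{2d})$, we get $\mathrm E(N\hat\kappa^2)\le C(N+\Sigma^2/\log N)=o(\Sigma^2)$. ∎

**Proof of Theorem 4.** A form that is positive on $\{f_T:f\in\mathcal F\}$ stays positive on a neighborhood of this set. So the proof of Theorem 5 gives the upper bound when $d_T(\mathcal F)$ is finite. The bound $CN$ always holds, by using $\sum_i|Y_i-\bar Y_i\mathbf 1|^2$.

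For the lower bounds, write $\xi^\top S\xi/2=\sum_{h=0}^{T-1}s_hq_h(\xi)$. Then (8) reads $\partial u/\partial s_h=q_h(\partial)u$. Consider the following property.

**(L$_d$)** If $P$ is a level invariant form of even degree $k$, with $2\le k<d$, such that on $\mathcal K$ we have $P\ge0$ and $q^\alpha(\partial)P=0$ for all multi-indices $\alpha\ne0$, then $P=0$ on $\mathcal K$.

*Step 1: (L$_d$) implies $\rho^*_{N,T}\ge cN^{1-1/d}$.* Use the seminorm
$$
\|J\|=\sum_k\sum_\alpha\sup_{\mathcal K}|q^\alpha(\partial)J_k|,
$$
where the inner sum includes $\alpha=0$. It satisfies (11). Suppose that the braces in (12) vanish. By scaling, the lowest $J_k$ that does not vanish on $\mathcal K$ would be nonnegative there, contrary to (L$_d$). Hence $\|J\|=0$.

Both sides of (12) are continuous and positively homogeneous on the finite-dimensional quotient of $\mathcal P_d$ by the kernel of the seminorm. So (12) follows by compactness. Lemmas 3 and 4 now apply as in the proof of Theorem 2.

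*Step 2: if (L$_d$) holds for every $d$, then (10) holds with $\zeta=0$ for some $r>0$.* By the proof of Theorem 1, a form of degree $k$ annihilated by all $q_h(\partial)$ has a generating polynomial divisible by $\prod_{j<l}(1-z_jz_l)$. It is therefore zero if $k>T$. Take orthogonal complements in the inner product $\langle P,Q\rangle=P(\partial)Q$. It follows that every form of degree above $T$ lies in the ideal generated by the $q_h$. Thus the monomials $v_1=1,v_2,\dots,v_m$ of even degree at most $T$ generate the even polynomials as a module over $\mathbb R[q]$.

For $|x|\le1$, put $y=(x^\top\xi)^2$ and write $yv_l=\sum_{l'}B_{ll'}v_{l'}$. Here $B_{ll'}$ is homogeneous in $q$ of degree $1+(\deg v_l-\deg v_{l'})/2$, with coefficients bounded uniformly in $x$. Multiplying by the adjugate matrix gives $\det(yI-B)=0$. Using this monic equation repeatedly, we obtain
$$
y^k=\sum_{l<m}c_{k,l}(q)\,y^l,\qquad k\ge m. \tag{16}
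$$
The polynomial $c_{k,l}$ is homogeneous of degree $k-l$, and the absolute sum of its coefficients is at most $C^k$. Put $d=2m$.

Let $b$ be a probability density on $\{|S|\le1\}$ with $\|\partial^\alpha b\|_1\le C^{|\alpha|}(|\alpha|!)^{3/2}$. A rescaled product of the Gevrey functions $\exp\{-(1-v^2)^{-2}\}$, $|v|<1$, has this property. Let $b_j$ be its dilation to $\{|S|\le h_j\}$, with $r_j,h_j,\tau_j$ as in (14) and $2Rr^2=T^{-\beta}/4$.

For an $r$-admissible $\psi$, let $u_j$ be the convolution of $u$ in $S$ with $b_j*b_{j+1}*\cdots$. Then $u_j=u_{j+1}*b_j$, and $u_j$ solves the equation in (8). For $|S|\le\tau_j$ we have $u_j(\cdot,S)\ge0$ on $r\mathcal K$ and $u_j(0,S)\le a(\psi)$. Let $J_{j,S}\in\mathcal P_d$ be the Taylor polynomial of $x\mapsto u_j(r_jx,S)$, and put $M_j=\sup_{|S|\le\tau_j}\|J_{j,S}\|$.

By (8) and (16), for $k\ge m$,
$$
(x^\top\partial)^{2k}u_j(0,S)=\sum_{l<m}c_{k,l}(\partial/\partial s)\,(x^\top\partial)^{2l}u_j(0,S).
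$$
Move the derivatives in $S$ onto $b_j$. Each of them, together with a factor $r_j^2$, contributes $r_j^2/h_j=1/R$. Hence, for $x\in\mathcal K$ and $|S|\le\tau_j$,
$$
|u_j(r_jx,S)-J_{j,S}(x)|\le\sum_{k\ge m}\frac{C^k(k!)^{3/2}}{(2k)!}\sum_{l<m}R^{l-k}M_{j+1}\le\frac CRM_{j+1}. \tag{17}
$$
In the same way, $\|\Delta_{S'}J_{j,S}\|\le CR^{-1}M_{j+1}$ for $|S'|\le1$.

Now (12) gives $M_j\le Ca(\psi)+CR^{-1}M_{j+1}$. The sequence $M_j$ is bounded, so for large $R$ we get $\sup_jM_j\le Ca(\psi)$. By (17), $u_0(rx^*,0)\le Ca(\psi)$. The left side is an average of $u(rx^*,S)$ over $\Theta$, which proves (10) with $\zeta=0$. Lemma 3 then gives two priors with identical laws, and $\rho^*_{N,T}\ge cN$.

*Step 3: parts 1 and 2.* If $\eta>0$, each $f_T/2$ is an interior point of $\mathcal K$. A form as in (L$_d$) is then annihilated identically by every $\Delta_S$, so it lies in $\mathcal H_{k,T}$. In particular it is harmonic. If it is not zero, the minimum principle makes it positive at each $f_T/2$, so $k\ge d_T(\mathcal F)$. Thus (L$_d$) holds for every even $d\le d_T(\mathcal F)$, and Steps 1 and 2 apply.

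*Step 4: part 3.* Use the $n=T-1$ differences as coordinates. Single steps become the coordinate axes, with unit vectors $\epsilon_1,\dots,\epsilon_n$. Differencing maps the symmetric Toeplitz matrices of size $T$ onto those of size $n$, because its kernel consists of the constant matrices. So we may replace the $q_h$ by $p_h=\sum_t\xi_t\xi_{t+h}$, $0\le h<n$.

Let $P$ be a form as in (L$_d$), of degree $2k$. Then $(2k)!\sum_tP(\epsilon_t)=\sum_t\partial_t^{2k}P$. Since $P\ge0$ on the axes, it vanishes there as soon as this sum is zero.

For $k=1$ the sum is $p_0(\partial)P=0$. So (L$_4$) holds for every $T$. If $T\ge5$, add up (5) over all windows of four consecutive differences. The result lies in $\mathcal H_{4,T}$ and is at least one at each $\epsilon_t$. Hence $d_T(\mathcal F)=4$, and the boundary is $N^{3/4}$.

If $n\le2$, then $\sum_t\xi_t^{2k}$ is a polynomial in the $p_h$, so the sum vanishes for every $k$. If $n=3$, we have
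$$
\xi_2^4=(p_0+2p_2)\xi_2^2-p_1^2,\qquad\xi_1^2+\xi_3^2=p_0-\xi_2^2,\qquad\xi_1\xi_3=p_2 .
$$
It follows that $\sum_t\xi_t^{2k}=U(p)+W(p)\xi_2^2$, with $U$ and $W$ homogeneous of degrees $k$ and $k-1$. For $k\ge2$, the constant $U(p(\partial))P$ and the quadratic form $W(p(\partial))P$ both vanish on the axes. So the sum is again zero. Thus, for $T\le4$, (L$_d$) holds for every $d$ and $d_T(\mathcal F)=\infty$. Step 2 completes the proof. ∎
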